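# How Much Can Key-Terms Help? Regret Lower Bounds for Conversational Bandits with Rank-Weighted Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Zuo et al. observed that a user's rating of a key-term follows its best-rated items. They also gave an algorithm whose regret scales with the number of key-terms plus the size of one key-term, assuming that the best key-term contains the best item. We ask how much saving the observed relationship itself permits. In our model, noise is Gaussian and a key-term's mean is a known, discounted average of its item means, with weights that are nonincreasing in rank.

For $K$ disjoint key-terms of $m$ items each, common weights and discount at most $1/2$, we determine the minimax regret for every weight vector, up to logarithmic factors and an additive $Km$. The rate involves the Euclidean norm of the weights below the top rank. Averages of the top two or more items do not improve the worst-case rate, even when answers are noiseless. In contrast, a maximum blended with a broad average can be as useful as the maximum itself.

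For arbitrary overlapping key-terms and unit noise, a linear program gives the optimal coefficient of $\ln T$ within a factor of four, on instances with a unique best item of mean below one. With the top-20% average and discount $1/2$ considered by Zuo et al., key-terms of at least 13 items give no improvement on the Lai–Robbins constant.

## 1 Introduction

A conversational recommender can ask a new user about a category, called a key-term, before showing individual items [2, 3]. Zuo et al. [1] charge regret for these questions. Their Hier-UCB algorithm has a bound of order $(|\mathcal K|+|\mathcal A_{k^*}|)\ln T$, where $\mathcal K$ is the set of key-terms and $\mathcal A_{k^*}$ is the set of items of the best one. A policy that only shows items pays for the whole item pool.

**Research challenges.** Three relationships between key-terms and items appear in [1]. The survey supports the average of the top 20% of the items. The simulations use half of the maximum. The analysis assumes that the best key-term contains the best item.

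The first relationship does not imply the third. Under top-two averaging, a category with means $(0.6,0.6)$ outranks one with means $(0.9,0.1)$. Lower-ranked items can thus conceal the best item, and the agent must pay to learn their contribution. To find this price, we need instances in which the contribution is hard to measure, and an estimator that measures it without learning every item accurately.

**Our contributions.** We study Gaussian rewards with known nonincreasing rank weights $w_1\ge w_2\ge\cdots$ and a known discount $\lambda<1$.

- We *determine the minimax regret for every weight vector*, up to logarithms and an additive $Km$ (Theorem 1). Here there are $K$ disjoint key-terms of size $m$ with common weights, $\lambda\le1/2$ and $T\ge2Km$. Even with noiseless answers, a key-term costs as much as $m\min\{1,\|(w_2,\dots,w_m)\|_2/w_1\}$ items.
- We *determine the optimal coefficient of $\ln T$ within a factor $(1+\lambda)^2$* (Theorem 2). This holds for arbitrary overlaps, unit noise, and a unique best item of mean below one.
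- We *locate the limits of the saving in [1]* (Section 5). For at least two disjoint key-terms of size $m$, with constant gaps and discount, the optimal coefficient has order $K+m$ for the maximum. It has order $K\min\{m,j^2\}$ for the average of the top $j\ge2$ items.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the algorithms and proofs. Section 5 evaluates the bounds, and Section 6 concludes.

## 2 Related Work

### 2.1 Conversational Preference Elicitation

Christakopoulou et al. [2] and Zhang et al. [3] developed bandit methods for conversational recommendation. Li et al. [4] and Liu et al. [5] prove lower bounds for conversational linear bandits, of order $\sqrt{dT}$ in [5]. Their answers are linear in the unknown parameter, and questions incur no regret. The closest work to ours is [1], which proves no lower bound. We know of no earlier characterization for rank-weighted key-terms.

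### 2.2 Bandits with Hierarchy

Jedor et al. [6] assume dominance relations between categories. Kandasamy et al. [7] allow cheap observations with a known bound on their bias. Jerge and Jana [8] probe subtree averages, and their lower bound uses the invariance of an average under permutations within a cell. Our first hard instance uses the same invariance. Our second is the usual $T^{2/3}$ construction for costly information [9]. The remaining two capture the effect of the lower ranks.

For structured bandits, the asymptotic constant is the value of a program with infinitely many constraints [10, 11, 12]. We show that in our model one constraint per item suffices, up to a factor of four. The matching policy follows the estimate, verify and fall back scheme of [13].

Our estimator combines the variational formula for tail averages [14] with multilevel Monte Carlo [15] and randomized levels [16]. We apply these ideas to monotone lower confidence bounds, which gives a guarantee at every rank without a density assumption. Wang et al. [17] report a sample complexity of $\varepsilon^{-2.5}$ for trimmed means in infinite-armed bandits, whereas [15] and our Lemma 2 point to exponent 2. We have not reconciled these statements, and we prove Lemma 2 directly.

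## 3 Problem Formulation

### 3.1 Stochastic Conversational Bandit

There are $n\ge2$ items, with unknown means $\mu\in[0,1]^{\mathcal A}$, and $K$ key-terms. Key-term $k$ has a known item set $\mathcal A_k$ and mean $\tilde\mu_k$. In each of $T$ rounds the agent chooses one item or one key-term. It observes the mean plus independent Gaussian noise, of variance $1$ for items and $\sigma^2\ge0$ for key-terms.

Write $\mu^*=\max_a\mu_a$, $\Delta_a=\mu^*-\mu_a$ and $\Gamma_k=\mu^*-\tilde\mu_k$. With $N_a$ and $N_k$ counting the choices of each action,
$$Reg(T)=\sum_a\Delta_a\,\mathbb E N_a+\sum_k\Gamma_k\,\mathbb E N_k .$$
The minimax regret $R^*$ is the infimum over policies of the supremum over $\mu$. A policy is *consistent* if $Reg(T)=o(T^p)$ for every $\mu$ and every $p>0$.

### 3.2 Rank-Weighted Key-term Reward

Let $\mu_{k,(i)}$ be the $i$-th largest mean in $\mathcal A_k$. We assume
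$$\tilde\mu_k=\lambda f_k(\mu),\qquad f_k(\mu)=\sum_i w_{k,i}\,\mu_{k,(i)},$$
where $0<\lambda<1$ and the weights $w_{k,1}\ge w_{k,2}\ge\dots\ge0$ sum to one. This is an ordered weighted average [18]. By the rearrangement inequality, no other assignment of these weights to the items gives a larger sum. The *top-$j$ average* puts weight $1/j$ on each of the first $j$ ranks. The agent knows $T,\lambda,\sigma$ and the weights, which only strengthens the lower bounds.

In the **partition model**, the sets $\mathcal A_k$ split the items into $K$ groups of size $m\ge2$, and all groups have the same weights $w$. Put $v_i=w_i/w_1$ and $v_{m+1}=0$, and define
$$q=\frac{\sigma^2}{\lambda^2w_1^2},\qquad \theta=\Big(\sum_{i=2}^m v_i^2\Big)^{1/2},\qquad d(\Delta)=\sum_{i=2}^m\min\Big\{1,\frac{mv_i^2}{\Delta}\Big\}.$$
The *effective size* of a key-term at accuracy $\Delta$ is
$$M(\Delta)=\min\Big\{m,\ \frac q\Delta+m\theta+d(\Delta)\Big\}.$$
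Since $M$ is continuous and nonincreasing, the equation
$$T\Delta^2=m+K\,M(\Delta)\tag{1}$$
has a unique positive root $\Delta_T$. Our rate is
$$\Phi=T\Delta_T=\sqrt{\big(m+KM(\Delta_T)\big)T}.$$
For $T\ge2n$ we have $\sqrt{m/T}\le\Delta_T\le\sqrt{2n/T}\le1$.

## 4 Algorithm & Theoretical Analysis

We first give two algorithms, whose purpose is to show that the lower bounds are nearly tight. Throughout, $L=\ln T$ and $C_0$ is a large absolute constant. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

We use three standard facts for Gaussian rewards [19, Theorems 9.1 and 8.1, Lemma 15.1].

- MOSS on $u$ items has regret $O(\sqrt{uT}+u)$.
- A version of UCB on the items has $\limsup Reg(T)/\ln T\le\sum_{a:\Delta_a>0}2/\Delta_a$.
- The KL divergence between two laws of the history is the sum, over actions, of the expected count under the first law times the one-step divergence.

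### 4.1 Rank-Elim

Rank-Elim is designed for the partition model. It estimates the contribution of the lower ranks and subtracts it from the key-term mean. Let $S_i$ denote the sum of the $i$ largest means in a set of items.

**Procedure TopSums$(\mathcal V,\delta)$.** For integers $0\le\ell\le\log_4m$, put $\delta_\ell=2^{-\ell}\delta$ and $t_\ell=\lceil C_0L/\delta_\ell^2\rceil$. Draw independent coins $\xi_{a,\ell}\sim\mathrm{Bernoulli}(4^{-\ell})$. Pull each $a\in\mathcal V$ exactly $t_\ell$ times, for the largest $\ell$ with $\xi_{a,\ell}=1$.

View the rewards of $a$ as a sequence drawn in advance, and let $\bar\mu_{a,\ell}$ average its first $t_\ell$ entries. Define
$$y_{a,\ell}=\max_{\ell'\le\ell}\big(\bar\mu_{a,\ell'}-\delta_{\ell'}/2\big),$$
$$\phi_{a,i}(\tau)=(y_{a,0}-\tau)_++\sum_{\ell=1}^{\lfloor\log_4i\rfloor}4^\ell\xi_{a,\ell}\big[(y_{a,\ell}-\tau)_+-(y_{a,\ell-1}-\tau)_+\big].\tag{2}$$
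Formula (2) uses only observed rewards. For each $i\le|\mathcal V|$, return
$$\hat S_i=\min_{\tau\in\{0,T^{-2},2T^{-2},\dots,1\}}\Big\{i\tau+\sum_{a\in\mathcal V}\phi_{a,i}(\tau)\Big\}.$$

**Algorithm 1: Rank-Elim.** Put $\Delta=\Delta_T$ and $d=d(\Delta)$. If $M(\Delta)\ge m/2$, run MOSS on all items. Otherwise set
$$\delta=\min\{1,\Delta/\theta\},\quad \delta'=\min\{1,\sqrt{m\Delta/d}\},\quad r=\#\{i\ge1:v_i>\sqrt{\Delta/m}\},$$
reading division by zero as $+\infty$, and proceed as follows.

1. Run phases $\eta=2^{-1},2^{-2},\dots$, ending with the first $\eta\le\delta/4$. In each phase, pull every surviving item $\lceil C_0L/\eta^2\rceil$ times. Discard those whose phase average is more than $\delta+2\eta$ below the largest.
2. Let $U$ be the final survivors. Let $I\subseteq U$ contain those within $2\eta$ of the largest average in the last phase. Call group $k$ *crowded* if $|I\cap\mathcal A_k|\ge r$.
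3. For each crowded $k$, obtain $\hat S_2,\dots,\hat S_r$ from TopSums$(U\cap\mathcal A_k,\delta)$ and $\hat S_{r+1},\dots,\hat S_m$ from TopSums$(\mathcal A_k,\delta')$. Ask key-term $k$ a total of $1+\lceil C_0Lq/\Delta^2\rceil$ times, with average answer $\bar r_k$. Give the group the score
$$\frac1{1-v_2}\Big[\frac{\bar r_k}{\lambda w_1}-\sum_{i=2}^m(v_i-v_{i+1})\hat S_i\Big].\tag{3}$$
4. Run MOSS on the items of the crowded group with the highest score, if there is one, together with the items of $I$ in uncrowded groups.

### 4.2 Rank-Cert

Now let $\sigma=1$, with arbitrary sets $\mathcal A_k$ and weights. Suppose $\mu$ has a unique best item $a^*$. Let $g_{k,a}$ be the increase in $f_k$ when $\mu_a$ alone is raised to $\mu^*$, and define
$$\kappa(\mu)=\min_{x\in\mathbb R_{\ge0}^{K}}\Big\{\sum_kx_k\Gamma_k+\sum_{a\ne a^*}\frac{\big(1-\lambda^2\sum_kx_kg_{k,a}^2\big)_+}{\Delta_a}\Big\}.\tag{4}$$
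With one auxiliary variable per item, this is a linear program.

**Algorithm 2: Rank-Cert.**

1. Pull each item $\lceil\sqrt L\rceil$ times, and clip the averages to $[0,1]$ to get $\hat\mu$. If $\hat\mu$ has no unique best item $\hat a$, go to step 4. Hats denote quantities computed from $\hat\mu$. Let $x$ solve (4) for $\hat\mu$, and put $u_a=(1-\lambda^2\sum_kx_k\hat g_{k,a}^2)_+$ and $\Lambda=2L(1+L^{-1/16})$.
2. Plan the following separate batches, where nominal size $y$ means $\lfloor y\rfloor+1$ samples. If their total exceeds $L^3$, go to step 4. Otherwise collect them.

   | Action | Nominal size | Average |
   |---|---|---|
   | item $\hat a$ | $L^2$ | $\bar r_*$ |
   | each item $a\ne\hat a$ | $\Lambda u_a/\hat\Delta_a^2$ | $\bar r_a$ |
   | each key-term $k$ | $\Lambda(1+\lambda)x_k$ | $\bar r_k$ |
   | for each $k$, the item $b$ of empirical rank $i$ in $\mathcal A_k$ | $\Lambda\lambda(1+\lambda)x_kw_{k,i}$ | $\bar r_{k,b}$ |

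3. For $a\ne\hat a$ and $\mathcal A_k\ni a$, assign $w_{k,2},w_{k,3},\dots$ to the other items $b$ of $\mathcal A_k$ in empirical order. Call these weights $\omega^a_{k,b}$, and compute
$$Y_{k,a}=w_{k,1}\bar r_*+\sum_{b\in\mathcal A_k\setminus\{a\}}\omega^a_{k,b}\bar r_{k,b}-\frac{\bar r_k}\lambda,$$
$$Z_a=\frac{u_a}{\hat\Delta_a}(\bar r_*-\bar r_a)+\lambda^2\sum_{k:a\in\mathcal A_k}x_k\hat g_{k,a}Y_{k,a}.$$
Given step 1, $Z_a$ is Gaussian with a known variance $V_a>0$. If $Z_a\ge\sqrt{2LV_a}$ for all $a\ne\hat a$, play $\hat a$ until the end.
4. Otherwise, run a fresh copy of UCB on the items.

### 4.3 Minimax Regret Analysis

Consider the partition model with $\lambda\le1/2$ and $T\ge2n$. We begin with the lower bound. Fix any $\Delta\in(0,1]$, and call a quantity $X$ *forced* if
$$R^*+n\gtrsim\min\{T\Delta,X/\Delta\}.$$
Any $X\lesssim n\Delta$ is trivially forced. Define
$$D=\max_{2\le i\le m}i\min\{1,mv_i^2/\Delta\},\qquad y=\max_{2\le i\le m}\sqrt i\,v_i,\qquad z=\min\{1,y\}.$$
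We show that four quantities are forced:

1. $m$, for searching within one group;
2. $K\min\{m,q/\Delta\}$, for noisy answers;
3. $KD$, for measuring poor items;
4. $Kmz$, for counting good items.

Each is at most $n$, so we may assume $\Delta\le1/4$. The first case, which holds for every $K$, implies the others when $K<6$. For $K\ge6$ we use a reduction to a single group.

A *decoy* is a vector of $m$ item means with maximum $1/2$. A *winner* is one with maximum $1/2+\Delta$. Under a decoy, the *cost* of an action is $1/2+\Delta$ minus its mean. A *budget* $\mathcal B$ is a set of count vectors for the $m+1$ actions of a group, with $0\in\mathcal B$. A *test* is a randomized sequential procedure that plays one group at most $T$ times, stays within $\mathcal B$, and accepts or rejects.

**Lemma 1.** *Let $K\ge6$, let $Q$ be a distribution on decoys, and let $P$ be a distribution on winners. Suppose that*

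*(i) under each decoy in the support of $Q$, every count vector outside $\mathcal B$ has total cost at least $B$;*

*(ii) the acceptance probabilities of every test under $Q$ and $P$ differ by at most $1/4$.*

*Then $R^*\ge\frac14\min\{T\Delta,KB/32-1\}$. In particular, $KB\Delta$ is forced.*

*Proof.* Put $H=\min\{T,\lfloor KB/(32\Delta)\rfloor\}$; we may assume $H\ge1$. Suppose that a policy has regret below $H\Delta/4$ on every instance. Under $\mathbb Q$, draw all groups independently from $Q$. Under $\mathbb P_k$, draw group $k$ from $P$ instead.

Let $E_k$ be the event that, in the first $H$ rounds, group $k$ leaves $\mathcal B$ or is played more than $H/2$ times. Under $\mathbb P_k$, every action outside group $k$ loses at least $\Delta$, so $\mathbb P_k(E_k)>1/2$. A test can decide $E_k$ by running the policy, simulating the other groups, and halting just before it would leave $\mathcal B$. Hence $\mathbb Q(E_k)>1/4$.

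Under $\mathbb Q$, the expected total cost of these rounds is their regret plus $H\Delta$. This is at most $2H\Delta\le KB/16$. By (i), at most $K/16$ groups leave $\mathcal B$ in expectation. At most one group is played more than $H/2$ times. Thus $K/4<K/16+1$, contradicting $K\ge6$. ∎

We also use the following consequence of Pinsker's and Jensen's inequalities. If the average KL divergence from a reference law to a family of laws is at most $\gamma$, then the average total variation distance is at most $\sqrt{\gamma/2}$. The reference law need not belong to the model.

#### 4.3.1 Searching within one group

Give one uniformly random item of group 1 the mean $1/2+\Delta$, and all other items the mean $1/2$. The key-term means do not depend on the choice. As reference, keep these key-term means and give every item the mean $1/2$.

Over $H=\min\{T,\lfloor m/(4\Delta^2)\rfloor\}$ rounds, the average divergence is at most $H\Delta^2/(2m)\le1/8$. The best item is therefore played at most $H/m+H/4\le3H/4$ times in expectation. Every other action loses at least $\Delta$, so $m$ is forced.

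#### 4.3.2 Noisy answers

Assume $q>0$. The decoy has all means equal to $1/2$. The winner raises one uniformly random item by $\Delta$. The budget allows $m/(8\Delta^2)$ item pulls and $q/(8\Delta^2)$ questions.

Take the decoy as reference. On average, a pull contributes divergence $\Delta^2/(2m)$ and a question contributes $\Delta^2/(2q)$. The total is at most $1/8$, which gives (ii). A pull costs $\Delta$ and a question costs at least $1/4$. So (i) holds with $B=\min\{m/(8\Delta),q/(32\Delta^2)\}$, and $K\min\{m,q/\Delta\}$ is forced.

#### 4.3.3 Measuring poor items

Let $i$ attain $D$, and put $r=\lfloor i/2\rfloor$ and $j=i-r$. If $jv_i<4\Delta$, then $D\le32m\Delta$ and there is nothing to prove. Otherwise put
$$h=\frac{\Delta}{v_{r+1}+\dots+v_i}\le\frac\Delta{jv_i}\le\frac14 .$$
Start from a base vector whose first $r$ entries are $1/2$ and whose other entries are $0$. The decoy raises a uniformly random set of $j$ zero entries to $h$. The winner instead raises a uniformly random one of the first $r$ entries by $\Delta$. Both changes add $w_1\Delta$ to $f_k$, so the answers have the same law.

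The budget allows $r/(16\Delta^2)$ pulls among the first $r$ items, $(m-r)/(16jh^2)$ pulls among the others, and any number of questions. As reference, use the base vector with the common answer law. The average divergence to either family is at most $1/32$. Each family is therefore within distance $1/8$ of the reference, which gives (ii).

Pulls of the two kinds cost $\Delta$ and at least $1/4$, respectively. Since $r\ge i/3$, $j\ge i/2$ and $m-r\ge m/2$, condition (i) holds with
$$B=\min\Big\{\frac r{16\Delta},\frac{m-r}{64jh^2}\Big\}\ge\frac D{256\Delta}.$$
Thus $KD$ is forced.

#### 4.3.4 Counting good items

Here the winner has about $\sqrt r$ fewer good items than the decoy, which exactly offsets its better top item. Detecting the difference requires inspecting a constant fraction of the group.

Let $r$ attain $y$, and put $\epsilon=2^{-17}$. We may assume $z\ge4\Delta$. Then $D\ge r\min\{1,y^2/\Delta\}\ge rz$, so the previous case suffices if $r>\epsilon m/2$. Assume $r\le\epsilon m/2$, and put
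$$s=\lfloor\sqrt r\rfloor\le\frac r2,\qquad h=\frac\Delta{v_{r-s+1}+\dots+v_r}\le\frac{2\Delta}y\le\frac12,\qquad\rho=h+\Delta\le\frac{3\Delta}z .$$
The decoy and the winner are uniformly random arrangements of the following numbers of means.

| | $1/2+\Delta$ | $1/2$ | $1/2-h$ |
|---|---|---|---|
| decoy | $0$ | $r$ | $m-r$ |
| winner | $1$ | $r-s-1$ | $m-r+s$ |

Their values of $f_k$ differ by $w_1\Delta-h(w_{r-s+1}+\dots+w_r)=0$. The answers therefore have the same law.

Let $t=\lfloor\epsilon^2/\rho^2\rfloor$, and call an item *heavy* once it is pulled more than $t$ times. The budget allows at most $\epsilon m$ heavy items. Outside the budget, a decoy has at least $\epsilon m/2$ heavy items of mean $1/2-h$, and each costs $\rho$ per pull. So (i) holds with
$$B=\epsilon^3m/(2\rho)\gtrsim mz/\Delta .$$
We verify (ii) in three steps.

*Replacing pulls by exact lookups.* Let $p_x$ be the density of $t$ independent $N(x,1)$ variables. It is log-concave in $x$, so for $x\in[1/2-h,1/2+\Delta]$ it dominates $\min\{p_{1/2-h},p_{1/2+\Delta}\}$. By Pinsker's inequality, this minimum has mass at least $1-\rho\sqrt t/2\ge1-\epsilon$. Hence
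$$p_x=(1-\epsilon)\nu+\epsilon\nu_x$$
for probability laws $\nu$ and $\nu_x$, where $\nu$ does not depend on $x$.

Simulate a test as follows. Independently for each item, with probability $\epsilon$, look up its mean $x$ and draw its first $t$ rewards from $\nu_x$. Otherwise draw them from $\nu$. Also look up the mean of each item that becomes heavy, in order to generate its later rewards. Questions need no lookup. The simulation is exact and makes at most $2\epsilon m$ lookups in expectation.

*Removing adaptivity.* The arrangement is uniform. Whichever items are chosen, successive new lookups can therefore be answered by $\zeta_1,\zeta_2,\dots$, a uniformly random ordering of the $m$ means. Let $p=2^{-10}$, and draw an independent $J\sim\mathrm{Bin}(m,p)$.

Compare both $J$ and the number of lookups with $pm/2$. By Markov's and Chebyshev's inequalities, more than $J$ lookups are needed with probability at most
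$$4\epsilon/p+4/(pm)<1/16,$$
where we used $m\ge4/\epsilon$. So the acceptance probabilities differ by at most $1/8$ plus the total variation distance between the two laws of $(\zeta_1,\dots,\zeta_J)$.

*Comparing counts.* This sequence is obtained by keeping each mean independently with probability $p$ and shuffling. Its three value counts are sufficient statistics, and they are independent binomials.

The likelihood ratio of $\mathrm{Bin}(l-1,p)$ to $\mathrm{Bin}(l,p)$ at $x$ is $(l-x)/(l(1-p))$. Its variance is $p/(l(1-p))$. These two laws are therefore within distance $\sqrt{p/(2l)}$, which is at most $\sqrt{p/r}$ for $l\ge r/2$.

Passing from the decoy to the winner takes $2s+1$ such steps in the last two columns. The first column contributes $p$. The total distance is at most
$$(2s+1)\sqrt{p/r}+p\le4\sqrt p=1/8 .$$
This proves (ii), so $Kmz$ is forced.

#### 4.3.5 Regret of Rank-Elim

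**Lemma 2.** *Let $|\mathcal V|\le m$ and $1/T\le\delta\le1$. TopSums pulls each item $O(L^2/\delta^2)$ times in expectation. With probability at least $1-T^{-3}$, it satisfies $|\hat S_i-S_i|=O(L\delta\sqrt i)$ for all $i\le|\mathcal V|$.*

*Proof.* The expected number of pulls is at most $\sum_\ell4^{-\ell}t_\ell=O(L^2/\delta^2)$. With probability at least $1-T^{-3}/2$, all $a$ and $\ell$ satisfy
$$\mu_a-\delta_\ell\le y_{a,\ell}\le\mu_a.$$
Condition on reward sequences with this property. The coins remain independent.

Fix $i$ and $\tau$, and let $\mathcal V_i$ be a set of $i$ best items. As $y_{a,\ell}$ is nondecreasing in $\ell$, each bracket in (2) lies in $[0,2^{1-\ell}\delta]$. Each random summand therefore lies in $[0,2\delta\sqrt i]$ and has variance at most $4\delta^2$. There are at most $iL$ such summands with $a\in\mathcal V_i$.

By telescoping, $\mathbb E\phi_{a,i}(\tau)=(y_{a,\lfloor\log_4i\rfloor}-\tau)_+$. This is within $2\delta/\sqrt i$ of $(\mu_a-\tau)_+$. Bernstein's inequality and a union bound give, with probability at least $1-T^{-3}/2$,
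$$\Big|i\tau+\sum_{a\in\mathcal V_i}\phi_{a,i}(\tau)-\sum_{a\in\mathcal V_i}\max\{\mu_a,\tau\}\Big|=O(L\delta\sqrt i)$$
for all $i$ and all grid points $\tau$.

All $\phi_{a,i}$ are nonnegative, so dropping the items outside $\mathcal V_i$ shows $\hat S_i\ge S_i-O(L\delta\sqrt i)$. For the other direction, take the smallest grid point $\tau$ that is at least the $i$-th largest mean. Items outside $\mathcal V_i$ then have $\phi_{a,i}(\tau)=0$. Also $\sum_{a\in\mathcal V_i}\max\{\mu_a,\tau\}\le S_i+iT^{-2}\le S_i+\delta$. ∎

Now let $\Delta=\Delta_T$. If $M(\Delta)\ge m/2$, then $T\Delta^2\ge n/2$ and MOSS has regret $O(\Phi+n)$.

Otherwise $M(\Delta)=q/\Delta+m\theta+d$ and $v_2\le\theta<1/2$. The parameters of Algorithm 1 satisfy $\delta,\delta'\ge1/T$ and $1\le r\le d+1$. The concentration events below fail with total probability $O(1/T)$, which contributes $O(1)$ to the regret. Gaps are nonnegative, so we may charge each step as if it ran to completion.

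*Screening.* Suppose every phase average is within $\eta$ of its mean. An item with gap at most $\delta$ is never discarded, and a survivor of phase $\eta$ has gap at most $\delta+4\eta$. Every phase has $\eta>\delta/8$, so the items pulled in it have gap at most $16\eta$. Step 1 therefore costs $O(nL/\delta)$.

Items of $U$ have gap at most $2\delta$. The set $I$ contains every best item, and its items have gap at most $\delta$. The $r$ best items of a crowded group thus have gap at most $\delta$ and belong to $U$. Both calls in step 3 therefore estimate top sums of the full group.

*Accuracy of the scores.* Summation by parts gives
$$\frac{\tilde\mu_k}{\lambda w_1}=(1-v_2)S_1+\sum_{i=2}^m(v_i-v_{i+1})S_i .$$
For nonincreasing $x_1,\dots,x_{m+1}$ with $x_{m+1}=0$, Cauchy–Schwarz gives
$$\sum_i(x_i-x_{i+1})\sqrt i=\sum_ix_i(\sqrt i-\sqrt{i-1})\le\|x\|_2\sqrt{1+\ln m}.$$
For ranks $2,\dots,r$, apply this to $x_i=\min\{v_i,v_2\}$, which has $\|x\|_2^2\le2\theta^2$. For the remaining ranks use $x_i=\min\{v_i,v_{r+1}\}$, which has
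$$\|x\|_2^2\le2\sum_{i\ge2}\min\{v_i^2,\Delta/m\}=2d\Delta/m .$$
With high probability, every $\bar r_k/(\lambda w_1)$ is within $\Delta$ of its mean. By Lemma 2, each score (3) then differs from the largest mean in its group by
$$O\big(\Delta+L^{3/2}(\delta\theta+\delta'\sqrt{d\Delta/m})\big)=O(L^{3/2}\Delta).$$

*Total cost.* Step 3 costs $O(mL^2/\delta+mL^2/\delta'^2+Lq/\Delta^2)$ per group. We have $1/\delta\le1+\theta/\Delta$ and $1/\delta'^2\le1+d/(m\Delta)$. Steps 1 to 3 therefore cost
$$O\big(L^2(n+KM(\Delta)/\Delta)\big)=O\big(L^2(n+\Phi)\big).$$
Step 4 uses at most $m+Kd\le T\Delta^2$ items. If a best item lies in an uncrowded group, it is among them. Otherwise the selected group contains an item with gap $O(L^{3/2}\Delta)$. Step 4 thus costs $O(L^{3/2}\Phi+n)$.

#### 4.3.6 Overall regret

Since $\sum_{i=2}^m1/i\le\ln m$, we have $d(\Delta)\le D\ln m$ and $\theta^2\le y^2\ln m$. The right side of (1) is therefore at most $O(\ln m)$ times the largest of the four forced quantities. Taking $\Delta=\Delta_T$ completes the proof of the following theorem.

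**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. In the partition model, for all nonincreasing weights, $\sigma\ge0$, $0<\lambda\le1/2$ and $T\ge2n$,*
$$\frac{c\,\Phi}{\ln m}-n\ \le\ R^*\ \le\ C(\Phi+n)\ln^2T .$$

**Remark.** For $\sigma>0$, the lower bound also holds under the assumption of [1] that the best key-term contains the best item. Each hard instance has a best item in a group of largest key-term mean. Raising that item slightly makes both maxima unique, and the regret of a fixed policy is continuous in $\mu$.

### 4.4 Instance-Dependent Regret Analysis

We return to the setting of Section 4.2, and fix $\mu$ with a unique best item and $\mu^*<1$. Constants in this subsection may depend on the instance.

#### 4.4.1 Lower bound

Consider a consistent policy with $\liminf Reg(T)/L<\infty$. Choose a subsequence attaining this limit along which $\mathbb EN_a/(2L)\to z_a$ for $a\ne a^*$ and $\mathbb EN_k/(2L)\to x_k$.

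Raise the mean of one item $a\ne a^*$ to $\mu^*+\eta$. By consistency, the event $N_{a^*}\le T/2$ has probability at most $T^{-1+o(1)}$ before the change. Its complement has probability at most $T^{-1+o(1)}$ after the change. The Bretagnolle–Huber inequality, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$, shows that the divergence is at least $(1-o(1))L$.

Letting $T\to\infty$ and then $\eta\to0$ gives
$$z_a\Delta_a^2+\lambda^2\sum_kx_kg_{k,a}^2\ge1 .$$
Hence $Reg(T)/(2L)$ tends to $\sum_kx_k\Gamma_k+\sum_az_a\Delta_a\ge\kappa(\mu)$ along the subsequence.

#### 4.4.2 Regret of Rank-Cert

*Wrong commitments.* On any instance, suppose that $\hat a$ is suboptimal, and let $a$ be a best item. Given step 1, the rearrangement inequality yields
$$\mathbb EY_{k,a}\le w_{k,1}\mu_a+\sum_{b\ne a}\omega_{k,b}^a\mu_b-f_k(\mu)\le0 .$$
Thus $\mathbb EZ_a\le0$, and the test passes with probability at most $1/T$. The regret is therefore $O(L^3)$ on every instance, so Rank-Cert is consistent.

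*Passing the test.* The event $\|\hat\mu-\mu\|_\infty\le L^{-1/8}$ fails with probability $o(L^{-3})$, so we may condition on an outcome of step 1 in this event. For large $T$ we have $\hat a=a^*$. The vector $x$ is bounded, because $\sum_kx_k\hat\Gamma_k\le\sum_{a\ne\hat a}1/\hat\Delta_a$. The batches therefore fit within $L^3$ rounds.

If the means were $\hat\mu$, then $Y_{k,a}$ would have expectation $\hat g_{k,a}$. Hence
$$\mathbb EZ_a=s_a+O(L^{-1/8}),\qquad s_a=u_a+\lambda^2\sum_kx_k\hat g_{k,a}^2\ge1 .$$
An item $b$ of empirical rank $i$ has $\omega^a_{k,b}\le w_{k,i}$. For $x_k>0$, the terms of $Y_{k,a}$ other than $\bar r_*$ therefore have total variance at most
$$\frac1{\Lambda\lambda(1+\lambda)x_k}+\frac1{\Lambda\lambda^2(1+\lambda)x_k}=\frac1{\Lambda\lambda^2x_k}.$$
The batches are independent, so $V_a\le s_a/\Lambda+O(L^{-2})$. For large $T$, the threshold $\sqrt{2LV_a}$ is at most $s_a-L^{-1/16}/3$. By Chebyshev's inequality, all tests pass with probability $1-o(1)$. Step 4 thus contributes $o(L)$.

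*Cost of the batches.* The rank-weighted average of the empirical gaps in $\mathcal A_k$ is $\hat\mu^*-f_k(\hat\mu)\le\hat\Gamma_k$. Steps 1 and 2 therefore cost at most
$$\Lambda\Big[\sum_{a\ne\hat a}\frac{u_a}{\hat\Delta_a}+(1+\lambda)^2\sum_kx_k\hat\Gamma_k\Big]+o(L)\le2(1+\lambda)^2\kappa(\hat\mu)L+o(L).$$
Evaluating (4) at a minimizer for $\mu$ shows that $\kappa(\hat\mu)\le\kappa(\mu)+o(1)$.

#### 4.4.3 Overall regret

**Theorem 2.** *Let $\sigma=1$ and $0<\lambda<1$, with arbitrary sets $\mathcal A_k$ and nonincreasing weights. If $\mu$ has a unique best item and $\mu^*<1$, every consistent policy satisfies*
$$\liminf_{T\to\infty}\frac{Reg(T)}{\ln T}\ge2\kappa(\mu).$$
*Rank-Cert is consistent, and on every such instance it satisfies*
$$\limsup_{T\to\infty}\frac{Reg(T)}{\ln T}\le2(1+\lambda)^2\kappa(\mu).$$

## 5 Examples

We use the theorems to answer three research questions.

- **RQ1.** Does top-fraction averaging alone yield the saving of [1]?
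- **RQ2.** How many representative items can a useful key-term have?
- **RQ3.** Which weights help in the worst case?

### 5.1 Answer to RQ1

**Corollary 1.** *In the setting of Theorem 2, suppose $\lambda^2w_{k,1}^2|\mathcal A_k|\le1-\lambda$ for all $k$. Then the optimal coefficient of $\ln T$ is exactly $\sum_{a\ne a^*}2/\Delta_a$. UCB attains it without asking any question.*

*Proof.* Dropping the positive parts in (4) bounds its objective below by
$$\sum_{a\ne a^*}\frac1{\Delta_a}+\sum_kx_k\Big(\Gamma_k-\lambda^2\sum_{a\in\mathcal A_k\setminus\{a^*\}}\frac{g_{k,a}^2}{\Delta_a}\Big).$$
Each bracket is nonnegative, since $g_{k,a}\le w_{k,1}\Delta_a$, $\Delta_a\le\mu^*$ and $\Gamma_k\ge(1-\lambda)\mu^*$. ∎

Take $\lambda=1/2$ and the average of the top $\lceil|\mathcal A_k|/5\rceil$ items. The condition holds once every key-term has at least 13 items, however many key-terms there are and however they overlap. In this model, the asymptotic saving in [1] is due to the additional assumption about the best key-term.

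### 5.2 Answer to RQ2

**Corollary 2.** *In the setting of Theorem 2, consider the partition model with $K\ge2$ and all positive item gaps at least $\Delta_0$. With constants depending only on $\lambda$ and $\Delta_0$, and with $0^{-2}=\infty$,*
$$\kappa(\mu)\asymp K\min\{m,w_1^{-2}\}+\min\{m,w_2^{-2}\}.$$

*Proof.* Program (4) separates over groups, and $(1-\lambda)\Delta_0\le\Gamma_k\le1$. Raising an item to $\mu^*$ lowers no order statistic and adds at most $1$ to their sum. In a group without $a^*$, it raises the first by at least $\Delta_0$. In the group of $a^*$, it leaves the first unchanged and raises the second by at least $\Delta_0$.

So $\omega\Delta_0\le g_{k,a}\le\omega$, with $\omega=w_1$ and $\omega=w_2$ respectively. If $\lambda^2x_k\omega^2\le1/2$, the items of the group contribute at least $(m-1)/2$. Otherwise its key-term contributes $\gtrsim\omega^{-2}$. The choices $x_k=0$ and $x_k=(\lambda\omega\Delta_0)^{-2}$ attain these orders. ∎

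For the maximum, the order is $K+m$. These instances satisfy the assumption of [1], so its dependence on $|\mathcal K|+|\mathcal A_{k^*}|$ cannot be improved in general under Gaussian noise. For the top-$j$ average with $j\ge2$, the order is $K\min\{m,j^2\}$. The saving therefore shrinks to a constant factor once $j$ reaches $\sqrt m$.

### 5.3 Answer to RQ3

Call the equal mixture of the maximum and the top-$j$ average the *$j$-blend*.

**Corollary 3.** *Assume the setting of Theorem 1.*

*(a) For the top-$j$ average with $j\ge2$, we have $R^*\asymp\sqrt{nT}$ once $T/n$ exceeds an absolute constant. This holds even for $\sigma=0$.*

*(b) Fix $\alpha\in(0,1]$, $\lambda$ and $\sigma>0$, and let $T\ge n\sqrt m$. With constants depending on $\alpha,\lambda,\sigma$, both the maximum and the $\lceil\alpha m\rceil$-blend have*
$$\Phi\asymp\min\{\sqrt{nT},\ K^{1/3}T^{2/3}+\sqrt{mT}\}.$$

*(c) If $w_1\le3/4$ and $T\ge2nm^{4/3}$, then $\Phi\gtrsim\sqrt{(m+Km^{2/3})T}$ for every $\sigma$. For $\sigma=0$, the $\lceil m^{2/3}\rceil$-blend attains this order.*

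*Proof.* (a) Here $z=1$, so $n$ is forced. Take $\Delta=\sqrt{n/T}$, and use MOSS for the upper bound.

(b) The maximum has $M(\Delta)\asymp\min\{m,1/\Delta\}$, and solving (1) gives the stated rate. The $j$-blend has $v_2=\dots=v_j=1/(j+1)$, so
$$\theta\le j^{-1/2},\qquad d(\Delta)\le\min\{j,\ m/(j\Delta)\}.\tag{5}$$
For $j=\lceil\alpha m\rceil$, this adds $O(\sqrt m+1/\Delta)$ to $M$. The only new term in $\Phi$ is $(K\sqrt m\,T)^{1/2}$, which is at most $K^{1/3}T^{2/3}$ when $T\ge n\sqrt m$.

(c) Put $\Delta=\Delta_T\le m^{-2/3}$ and $M=M(\Delta)$. We may assume $M<m$, so that $m\theta\le M$ and $d\le M$. At most $d$ of $v_2,\dots,v_m$ exceed $\sqrt{\Delta/m}$, and the squares of the others sum to at most $d\Delta/m$. Applying Cauchy–Schwarz to both parts gives
$$\tfrac13\le\sum_{i\ge2}v_i\le\theta\sqrt d+\sqrt{d\Delta}\le M^{3/2}/m+M^{1/2}m^{-1/3}.$$
Hence $M\gtrsim m^{2/3}$. The blend has $w_1\le3/4$, and (5) gives $M\lesssim m^{2/3}$ when $\sigma=0$. ∎

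In both (a) with $j=2$ and the blend in (b), about half of the weight is on the best item. Placing the other half on the runner-up removes the worst-case benefit of asking. Spreading it over a constant fraction of the items preserves that benefit.

## 6 Conclusion

We characterized the value of rank-weighted key-terms under Gaussian noise, in the worst case for equal disjoint groups and asymptotically for arbitrary overlaps. Depending mainly on a few representative items is not enough to make a key-term useful. What matters is the weight of the best item and how the remaining weight is spread.

The logarithmic factors and additive $n$ in Theorem 1 remain, as does the factor $(1+\lambda)^2$ in Theorem 2. Our upper bounds require known weights and a known discount, and we have not treated the contextual setting.
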